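# Approximate Universality of Generic Neural Circuits with One Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Maass, Joshi and Sontag proved that feedback can make a fixed circuit a universal analog computer. Their theorem requires a feedback linearizable circuit and allows an arbitrary nonlinear feedback, whereas their simulations use random circuits and linear feedback. We prove a universality theorem for rate circuits in the latter setting. There is an absolute constant $C$ such that, for an analytic sigmoid and almost all synaptic weights, a fixed circuit of $n\ge Cd$ neurons can emulate to any accuracy every robustly bounded $d$-dimensional system with a scalar, bounded, Lipschitz input. Only the initial state and the weights of one linear feedback neuron and one linear readout are chosen. The target must be slowed down, unless it is autonomous or the input may modulate the feedback weights. Emulation means that, for all time and under sufficiently small noise, the output stays close to that of a slightly perturbed trajectory of the target. The number of neurons does not depend on the accuracy and is optimal up to the factor $C$. In the same sense, a constant number of neurons suffices for all finite state machines. These are existence results: they give no learning rule and no bound on the required precision.**

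## Author Summary

A common way to program a recurrent network is to leave its connections untouched and feed one weighted sum of its activity back into it. We show that almost every sufficiently large network of analytic rate neurons can approximate in this way any robustly bounded dynamics of a given dimension, possibly at reduced speed. The feedback selects the frequencies at which the network oscillates, and arithmetic relations among these frequencies decide which oscillations interact. The spectrum thus serves as the wiring diagram of an analog computer. The construction needs precise weights and very low noise.

## Introduction

Maass, Joshi and Sontag [1] asked what a given neural circuit can compute once a few of its neurons are trained to provide feedback. They proved that a feedback linearizable system of dimension $n$ can reproduce any forced differential equation of order $n$. Their feedback cancels the nonlinearity of the circuit and evaluates that of the target, so it is as complicated as the target itself. Their simulations suggested something stronger: that a *generic* circuit supplies all the nonlinearity that is needed, and that a *linear* feedback suffices to exploit it.

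The same architecture underlies echo state networks with output feedback [2] and FORCE learning [3], and its fixed points and their stability have been studied in detail [4,5]. General approximation theorems, however, construct a network for the task. This is so for finite horizons [6], for low-rank networks [7], for stable systems on infinite horizons [8], and for fading-memory filters [9]. These networks grow as the error decreases. Approximation at fixed size is known for specially designed formulas, differential equations and networks [10–13]. To our knowledge, no earlier theorem makes a fixed generic circuit universal through a time-invariant linear feedback alone.

This article proves such a theorem. The circuit may have fading memory or be chaotic. It receives no clock or other auxiliary signal, and the feedback is specified by $O(n)$ numbers, however complicated the target.

Several ingredients have precedents. Hoppensteadt and Izhikevich [14] used frequency relations to set the effective connectivity of oscillators, by means of an external forcing. Tao [15] built circuits from quadratic mode interactions. Phase choices are used in optics to make couplings one-directional [16]. Herrero et al. [17] designed linear parts to produce many Hopf bifurcations and explored the outcome numerically. Kozlov and Vakulenko [18] realized prescribed dynamics in population equations. Storing a table in one real number by Kronecker's theorem is familiar from [10,12]. The main new step is to program an arbitrary, noise-tolerant network through the eigenvalues alone, with a single nonlinearity that we are not free to choose.

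The theorems are stated in the Results section and proved in Materials and Methods.

## Results

We consider circuits
$$\tau\,\mathbf x'=F(\mathbf x,v),\qquad \mathbf x\in\mathbb R^n,\ v\in\mathbb R,\tag{1}$$
with $F$ of class $C^2$. The value $\tau=1$ means real time. Taking $\tau<1$ is equivalent to slowing down the target and its input by the factor $1/\tau$. The main examples are the rate equations of [1], with optional biases $\vartheta_i$:
$$\tau x_i'=-\lambda_ix_i+\sigma\Big(\sum_j a_{ij}x_j+b_iv+\vartheta_i\Big),\tag{2}$$
$$\tau x_i'=-\lambda_ix_i+\sigma\Big(\sum_j a_{ij}x_j+\vartheta_i\Big)+b_iv.\tag{3}$$

Fix any class $\mathcal U$ of inputs $u:[0,\infty)\to[-1,1]$ with $u(0)=0$ and a common Lipschitz constant. A *system* consists of a locally Lipschitz equation $\xi'=G(\xi,u)$, a continuous output function of $(\xi,u)$, and a family of initial states. A *$d$-dimensional target* is a system on $\mathbb R^d$ with output $\xi_1$.

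A *$\delta$-run* is an absolutely continuous curve that starts within $\delta$ of an initial state and satisfies $|\xi'-G(\xi,u)|\le\delta$ almost everywhere, with $u\in\mathcal U$. A system is *confined*, or robustly bounded, if for some $\delta>0$ all its $\delta$-runs lie in one compact set. This holds, for example, if $G$ points strictly inward on a sphere around the initial states. For bounded initial states it can always be arranged by changing $G$ outside a large ball.

**Definition.** A confined system $\Sigma'$ *$\eta$-emulates* $\Sigma$ if its initial states are indexed by those of $\Sigma$ and there is a noise level $\delta>0$ with the following property. For every $\delta$-run of $\Sigma'$ there is an $\eta$-run of $\Sigma$, with the same input and the corresponding initial state, such that the two outputs differ by at most $\eta$ for all $t\ge0$.

By Gronwall's inequality, emulation with small $\eta$ implies approximation of exact trajectories on any given finite interval. It also preserves forever any behavior that survives small perturbations of the target, such as a stored bit.

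### Theoretical Analysis

Let $F(\mathbf x^*,v^*)=0$. All derivatives below are taken at this steady state. Put $J=F_{\mathbf x}$ and $g=F_v$, and assume:

**(LI)** The vectors $g,Jg,\dots,J^{n-1}g$ are linearly independent.

Let $\ell$ be the row vector with $\ell J^kg=0$ for $k\le n-2$ and $\ell J^{n-1}g=1$. Let $\hat e$ span the kernel of the $n\times(n+1)$ matrix $(J\ \ g)$. Each of the next two conditions says that one second derivative is nonzero.

**(S)** $\ell J^{n-1}F''[\hat e,\hat e]\ne0$.

**(R)** Either $\ell F_{vv}\neq0$, or $F=f(\mathbf x)+gv$ with constant $g$ and $\ell f''[g,g]\ne0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let a circuit (1) of dimension $n\ge Cd$ have a steady state satisfying (LI). Let any confined $d$-dimensional target and any $\eta>0$ be given.*

*(a) If (S) holds, then for every sufficiently small $\tau>0$ there are affine functions $K(\mathbf x,u)$ and $h(\mathbf x,u)$ such that the circuit with feedback $v=K$, readout $h$ and suitable initial states $\eta$-emulates the target.*

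*(b) If (R) holds, the same is true in real time ($\tau=1$) with $K=\alpha(\mathbf x)+\beta(\mathbf x)u$, where $\alpha$, $\beta$ and $h$ are affine functions of $\mathbf x$. In particular, autonomous targets are emulated in real time with an affine feedback.*

The last sentence is the case $\mathcal U=\{0\}$. Since runs stay in a compact set, sufficiently small errors in the weights are also tolerated.

Condition (R) is closely related to [1]. For $F=f(\mathbf x)+gv$, absorb $gv^*$ into $f$. At $\mathbf x^*$ we then have $\mathrm{ad}_f^kg=(-J)^kg$ and $[g,\mathrm{ad}_fg]=-f''[g,g]$. For $n\ge3$, (R) therefore violates the involutivity condition that is necessary for feedback linearization. The bracket that excludes a circuit from the theorem of [1] is the one that makes it universal in Theorem 1(b).

Part (a) rests on the fact that one square is all the nonlinearity required.

**Theorem 2.** *For $n\ge Cd$, every confined $d$-dimensional target and every $\eta>0$, there are real constants $a_0,\dots,a_{n-1},\kappa$ such that*
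$$y^{(n)}=a_0y+a_1y'+\dots+a_{n-1}y^{(n-1)}+y^2+\kappa u,\tag{4}$$
*with suitable initial states and an output affine in $(y,\dots,y^{(n-1)},u)$, $\eta$-emulates the target in real time.*

The linear dependence on $d$ cannot be improved, even with nonlinear feedback and readout.

**Theorem 3.** *Let $\mathcal U$ consist of all admissible inputs with Lipschitz constant 1. For each $d$ there are a confined linear $d$-dimensional target and an $\eta>0$ such that no system of dimension less than $d$ $\eta$-emulates it.*

The **proof** of Theorems 1 and 2 has four steps.

1. The target is emulated by a polynomial system of size $O(d)$. Each component of $G$ is stored in the modulation depth of an oscillator.
2. This system is emulated by a sparse network of interacting populations.
3. Populations are represented by intensities of resonators. To let population $j$ act on population $l$, we add a resonator at frequency $2\omega_j+\omega_l$. Phases are chosen so that, to leading order, the reaction on $j$ changes only its frequency.
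4. Pole placement creates these resonators in the given circuit, with the required complex gains.

### Applications to Generic Rate Circuits

**Theorem 4.** *Let $\sigma$ be real analytic, bounded, nondecreasing and nonconstant. Fix any $\lambda_i>0$ and any biases. For Lebesgue almost all weights $(a_{ij}),(b_i)$, each of the circuits (2) and (3) has a steady state satisfying (LI), (S) and (R).*

Thus Theorem 1 applies with probability one whenever $n\ge Cd$ and the weights have a joint density. The exceptional set does not depend on the target.

Consider next a finite state machine (FSM) with states $1,\dots,l$ and input symbols $\pm1$. Let $P$ be the piecewise linear pulse on $[0,1]$ with $P(0)=0$, $P=1$ on $[\frac14,\frac12]$ and $P=0$ on $[\frac34,1]$. Present a sequence $s_k\in\{-1,0,1\}$ as the input $u(k+t)=s_kP(t)$, where $0$ denotes a pause.

**Corollary 5.** *Let a circuit with $n\ge2C$ satisfy the hypotheses of part (a) or (b) of Theorem 1. For every such FSM there are a feedback, a readout and a time scale as in that part with the following property. From a suitable initial state and under sufficiently small noise, the readout at every integer time is within $1/4$ of the current state of the FSM, for every input sequence.*

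The FSM theorem of [1] requires a circuit large enough to approximate filters that depend on the machine. Here one circuit serves for all machines, but the tolerated noise depends on the machine.

## Discussion

The results confirm, for rate models and in an approximate sense, the picture suggested by the simulations in [1]. A generic circuit needs no special structure to become universal, and its feedback needs no nonlinear processing of the state. In Equation 2 an affine feedback amounts to a rank-one change of the connectivity, together with a bias and an input term. Theorem 1 also applies to any smooth conductance-based or genetic network model that has enough variables and satisfies its conditions at one steady state.

Theorem 2 has a consequence for bifurcation theory. With $u=0$ and a shift of $y$, Equation 4 belongs to the limit family obtained by rescaling a generic unfolding of the nilpotent singularity of codimension $n$ [19]. Such unfoldings are known to contain strange attractors [20]. For $n\ge Cd$, this one finite-parameter family emulates all confined $d$-dimensional flows.

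The construction has clear limits. The constant $C$ is large and has not been optimized. Signals have very small amplitude, the initial state must be prepared, and part (b) uses large weights. We give no lower bound on the tolerated noise, and we do not claim that teacher forcing finds these weights. It remains open whether generic circuits can process arbitrary Lipschitz inputs in real time when the input enters the feedback only additively.

## Materials and Methods

### Mathematical definitions and two reduction principles

Auxiliary systems may be defined on an open set. Confinement then refers to a compact subset of that set, and runs with small noise extend to $[0,\infty)$. A smooth change of coordinates in an emulating system affects only its noise level.

Emulation is transitive. If $\Sigma_1$ $\eta$-emulates $\Sigma_0$ with noise level $\delta\le\eta$, and $\Sigma_2$ $\delta$-emulates $\Sigma_1$, then $\Sigma_2$ $2\eta$-emulates $\Sigma_0$. We say simply "emulates" when the error can be made arbitrarily small. The parameters of each system are fixed before the next system is constructed. Auxiliary letters are local to each step.

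**Lemma 6.** *For a confined system $\Sigma$ and $\eta>0$ there are a compact set $\mathcal K'$ and $\delta>0$ with the following property. Any system whose initial states, and whose vector field and output on $\mathcal K'$, are within $\delta$ of those of $\Sigma$, $\eta$-emulates $\Sigma$.*

*Proof.* Let $\mathcal K$ be a compact set containing all runs with small noise, and $\mathcal K'$ a compact neighborhood of it. Take $\delta\le\eta/2$ small. A $\delta$-run of the new system is a $2\delta$-run of $\Sigma$ as long as it stays in $\mathcal K'$. So it stays in $\mathcal K$ and never leaves $\mathcal K'$. ∎

The next lemma is a form of classical averaging [21]. Confinement makes it valid for all time. Write $p=(\xi,u)$ and consider
$$\xi'=H(p,\zeta),\qquad \zeta'=\Lambda\,\Phi(p,\zeta)+\Psi(p,\zeta),\qquad\text{with output } h(p,\zeta).\tag{5}$$

**Lemma 7.** *Let $\bar\Sigma$ be a confined system $\xi'=\bar H(p)$ with output $\bar h$. Suppose the frozen equation $d\zeta/ds=\Phi(p,\zeta)$ has a compact invariant set $A_p$, continuous in $p$, such that locally uniformly in $p$:*

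*(i) $\mathrm{dist}(\zeta(s),A_p)\le c_1e^{-c_2s}\,\mathrm{dist}(\zeta(0),A_p)$ for $\zeta(0)$ near $A_p$, with $c_2>0$;*

*(ii) on $A_p$, time averages of $H$ converge uniformly to $\bar H(p)$, and $h=\bar h(p)$.*

*Start $\xi$ as in $\bar\Sigma$, and start $\zeta$ in the corresponding set $A_{(\xi,0)}$. Then for each $\eta>0$, Equation 5 $\eta$-emulates $\bar\Sigma$ for all large $\Lambda$. The noise level and the confining compact set can be chosen independently of $\Lambda$.*

*Proof.* Choose $\epsilon\le\eta/4$ so that all $4\epsilon$-runs of $\bar\Sigma$ lie in a compact set $\mathcal K$, and work over a compact neighborhood of $\mathcal K$. Choose $S$ so that $c_1e^{-c_2S}\le\frac14$ and averages over time $S$ on $A_p$ are within $\epsilon$ of $\bar H(p)$. Choose $r$ so small that:

- frozen solutions starting within $r$ of $A_p$ obey (i) and have averages over time $S$ within $2\epsilon$ of $\bar H(p)$;
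- $|h-\bar h|\le\eta/2$ within distance $(c_1+1)r$ of $A_p$.

Take $\delta\le\epsilon$ so small that every $\delta$-run starts with $\zeta$ within $r$ of $A_p$.

Given a $\delta$-run, let $\hat\xi$ interpolate $\xi$ linearly between the times $t_k=kS/\Lambda$. We show by induction that $\hat\xi$ is a $4\epsilon$-run of $\bar\Sigma$ on $[0,t_k]$ and that $\zeta(t_k)$ is within $r$ of $A_{p(t_k)}$.

The first assertion gives $\xi(t_k)\in\mathcal K$. In the time $s=\Lambda(t-t_k)\in[0,S]$, the run solves the frozen equations up to an error $O(1/\Lambda)$, because $u$ is Lipschitz. By Gronwall's inequality it stays within $O(1/\Lambda)$ of the frozen solution, uniformly in $k$ and in the run. Hence the distance to $A_p$ at $t_{k+1}$ is at most $r/4+o(1)\le r$. On this interval, the slope of $\hat\xi$ differs from $\bar H(\hat\xi,u)$ by at most $2\epsilon+\delta+o(1)\le4\epsilon$. This completes the induction.

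At all times, $|\xi-\hat\xi|=O(1/\Lambda)$ and $\mathrm{dist}(\zeta,A_p)\le c_1r+o(1)$. This gives confinement and the output bound. ∎

Condition (i) holds for continuous families of linearly stable equilibria or hyperbolic attracting periodic orbits.

### Details to the proof of Theorems 1 and 2

***Step 1: A polynomial system of size $O(d)$.*** The *size* of a polynomial system is its number of variables plus the number of operations used to evaluate its right-hand side. An operation is a product or a real affine combination of two earlier values.

**Proposition 8.** *Every confined $d$-dimensional target is emulated by polynomial systems of size $O(d)$ whose output is a coordinate. The implied constant is absolute.*

*Proof.* Let $p=(\xi,u)$ range over a compact set $\mathcal K\subset\mathbb R^{d+1}$ that is large enough for Lemma 6. Brackets $\langle\cdot\rangle$ denote the mean over a $2\pi$-periodic variable $\theta$. Fix rationally independent reals $\beta_1,\dots,\beta_{d+1}$ and put
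$$B_k(\theta)=e^{\beta_k\cos\theta},\qquad \psi(p,\theta)=e^{p\cdot B(\theta)}\,\langle e^{-p\cdot B}\rangle .$$

*Density.* The functions $\psi(\cdot,\theta)$, $0\le\theta\le\pi$, span a dense subspace of $C(\mathcal K)$. To see this, drop the positive factor $\langle e^{-p\cdot B}\rangle$, and let a signed measure $\mu$ annihilate all $e^{p\cdot B(\theta)}$. The function $\varphi(b)=\int e^{p\cdot b}d\mu(p)$ is entire. The function $\varphi(e^{\beta_1t},\dots,e^{\beta_{d+1}t})$ vanishes for $t\in[-1,1]$, hence for all complex $t$. Taking $t$ imaginary and using Kronecker's theorem, we find that $\varphi$ vanishes on the unit torus. So its Taylor coefficients vanish, all moments of $\mu$ vanish, and $\mu=0$.

Consequently, for some $M$ and with $\theta_k=\pi k/M$, each component $G_j$ is approximated as well as we wish by a sum $\sum_{k=1}^M\alpha_{jk}\psi(p,\theta_k)$.

*Storing the coefficients.* Let
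$$S(\theta)=\int_0^\theta\sin(Mt)\,e^{\beta\cos t}\,dt .$$
This function is even and periodic. Its critical points are $\pm\theta_k$, $0\le k\le M$, and they are nondegenerate. The increments $S(\theta_k)-S(\theta_{k-1})$ are entire in $\beta$ and have the distinct exponential growth rates $\cos\theta_{k-1}$ as $\beta\to+\infty$. So each nontrivial integer combination of them has only countably many zeros. We may therefore fix $\beta>0$ such that $S(\theta_1),\dots,S(\theta_M)$ are rationally independent.

The stationary phase formula [22] gives, uniformly on $\mathcal K$ as $\rho\to\infty$,
$$\sqrt\rho\,\langle e^{i\rho S}\psi(p,\cdot)\rangle=\sum_{k=0}^Mc_ke^{i\rho S(\theta_k)}\psi(p,\theta_k)+o(1).$$
The constants $c_k$ are nonzero, since $\theta_k$ and $-\theta_k$ contribute equally. Recall that $S(\theta_0)=0$. Choose $A\in\mathbb C$ with $\mathrm{Re}(Ac_0)=0$ and $|Ac_k|>|\alpha_{jk}|$ for all $j$ and all $k\ge1$.

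By Kronecker's theorem there are arbitrarily large $\rho_j$ for which all the numbers $\mathrm{Re}(Ac_ke^{i\rho_jS(\theta_k)})$ are as close as we wish to $\alpha_{jk}$. With $A_j=A\sqrt{\rho_j}$, the function
$$\big\langle \mathrm{Re}(A_je^{i\rho_jS})\,\psi(p,\cdot)\big\rangle\tag{6}$$
then approximates $G_j$ uniformly. A small change of $\rho_j$ ensures $\langle e^{-i\rho_jS}\rangle\ne0$, since this mean is entire in $\rho_j$ and equals 1 at zero.

*Generating the signals.* For continuous periodic $a,b$ and a number $\mu>\mathrm{Re}\langle a\rangle$, the filter
$$dW/d\theta=(a-\mu)W+\mu b$$
has a unique periodic solution. It is exponentially attracting and depends continuously on $a$ and $b$.

Suppose $a=\phi'$ with $e^\phi$ periodic. As $\mu\downarrow0$, the periodic solution tends uniformly to $e^\phi\langle e^{-\phi}b\rangle$. Indeed, $U=e^{-\phi}W$ satisfies $U'=\mu(e^{-\phi}b-U)$. So $U$ is bounded by $\max|e^{-\phi}b|$, has derivative $O(\mu)$, and has mean $\langle e^{-\phi}b\rangle$.

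Up to nonzero constant factors, we obtain the following limits.

| Signal | $a$ | $b$ |
|---|---|---|
| $e^{\beta\cos\theta}$ | $-\beta\sin\theta$ | $1$ |
| $B_k$ | $-\beta_k\sin\theta$ | $1$ |
| $e^{iM\theta}$ | $iM$ | $e^{\beta\cos\theta}$ |
| $e^{i\rho_jS}$ | $i\rho_j\sin(M\theta)e^{\beta\cos\theta}$ | $1$ |
| $\psi(p,\theta)$ | $-\sin\theta\sum_kp_k\beta_kB_k$ | $1$ |

In the third row, the factor $\langle e^{-iM\theta}e^{\beta\cos\theta}\rangle$ is positive by the power series of the exponential.

Obtain $\sin\theta$ as $\mathrm{Im}\,\zeta$ from the oscillator $\zeta'=(i+1-|\zeta|^2)\zeta$. In each row, replace the other signals in $a$ and $b$ by the normalized outputs of earlier filters. Choose the constants $\mu$ from the last row to the first, each time so small that the later filters keep the required accuracy and remain stable for all $p\in\mathcal K$.

The result is a triangular polynomial system of size $O(d)$. For each frozen $p$ it has a hyperbolic attracting periodic orbit, on which outputs $W_j$ and $E$ approximate $e^{i\rho_jS}$ and $\psi$. Speed this system up by a factor $\Lambda$, and add the equations $\xi_j'=\mathrm{Re}(A_jW_j)E$. Their averages approximate (6), hence $G_j$. Lemmas 6 and 7 finish the proof. ∎

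***Step 2: Population networks.*** These are systems
$$I_l'=I_l\Big(r_l+b_lu-a_lI_l+\sum_jc_{lj}I_j^2\Big),\quad I_l>0,\qquad\text{with output }\alpha_0+\alpha\sum_lI_l .\tag{7}$$
Their size is the number of units plus the number of nonzero $c_{lj}$.

**Proposition 9.** *A confined polynomial system $X'=Q(X,u)$ of size $s$ with output $X_1$ is emulated by population networks of size $O(s)$.*

*Proof.* Put $I_i=e^{\kappa X_i/2}$ and $\tilde X_i=(I_i^2-1)/\kappa$. As $\kappa\to0$, $\tilde X\to X$ locally uniformly. By Lemma 6 we may replace the system by $X'=Q(\tilde X,u)$ with output $\tilde X_1$.

Write products as differences of squares. Then the right-hand side and the output are computed from the $\tilde X_i$ by $O(s)$ nodes. Each node has value $L$ or $L^2$, where $L$ is affine in $u$ and in at most two earlier values. Let $D$ exceed every $|L|$ on a compact neighborhood of the confining set. Give each node two units,
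$$I_\pm'=\Lambda I_\pm(D\pm L-I_\pm).$$
At their positive equilibrium,
$$L=\frac{I_+^2-I_-^2}{4D},\qquad L^2=\frac{I_+^2+I_-^2}{2}-D^2 .$$
Use these expressions wherever the value of the node is needed, including in the slow equations $I_i'=\frac\kappa2I_iQ_i$. All equations now have the form (7), with at most four nonzero $c_{lj}$ per unit. The fast equations are triangular, and at equilibrium the diagonal entries of their Jacobian are negative. So Lemma 7 applies, with output $I_{\rm out}-D$, where $I_{\rm out}$ is the unit $I_+$ of the node $L=\tilde X_1$.

Finally, use $AI_{\rm out}$ as a variable in place of $I_{\rm out}$. This preserves the form of the equations. In the new variables, $A^{-1}\sum_lI_l-D$ tends to the previous output as $A\to\infty$, uniformly along runs. ∎

***Step 3: Resonator networks.*** Let $\Omega$ be a finite set of positive frequencies. A resonator network has variables $V_\omega\in\mathbb C$ for $\omega\in\Omega$ and $V_0\in\mathbb R$. Put $V_{-\omega}=\bar V_\omega$ and
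$$N_\omega=\sum_{\omega'+\omega''=\omega}V_{\omega'}V_{\omega''}.$$
We need two types.

- In *type I*, the indices $\omega',\omega''$ range over $\pm\Omega\cup\{0\}$, the output is affine in $(V_0,u)$, and
$$V_\omega'=r_\omega V_\omega+\gamma_\omega N_\omega,\qquad V_0'=r_0V_0+\gamma_0(N_0+\kappa u).$$
- In *type II*, the indices range over $\pm\Omega$, the output is affine in $V_0$, and
$$V_\omega'=(r_\omega+s_\omega u)V_\omega+\gamma_\omega N_\omega,\qquad V_0'=r_0V_0+\gamma_0N_0.$$

The gains $\gamma_\omega$ are nonzero complex numbers, $\gamma_0>0$, and the other coefficients are real.

**Proposition 10.** *A confined population network of size $s$ is emulated by resonator networks of either type with $|\Omega|\le2s$.*

*Proof.* We treat type I first. By Lemma 6 we may assume that all $b_l\ne0$. Choose rationally independent $\omega_l>0$. Let $\Omega$ consist of all $\omega_l$, all $2\omega_j$, and those $2\omega_j+\omega_l$ with $c_{lj}\ne0$. Call the corresponding variables $V_l$, $Y_j$ and $Z_{lj}$.

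The only ways for two members of $\Omega$ to sum to a third are $\omega_j+\omega_j=2\omega_j$ and $(2\omega_j)+\omega_l=2\omega_j+\omega_l$. This follows by comparing the sums of the integer coefficients, and then their parities. Hence
$$\begin{aligned}
N_{\omega_l}&=2V_0V_l+2Y_l\bar V_l+2\textstyle\sum_jZ_{lj}\bar Y_j,\\
N_{2\omega_j}&=2V_0Y_j+V_j^2+2\textstyle\sum_lZ_{lj}\bar V_l,\\
N_{2\omega_j+\omega_l}&=2V_0Z_{lj}+2Y_jV_l,\\
N_0&=V_0^2+2\textstyle\sum_{\omega\in\Omega}|V_\omega|^2 .
\end{aligned}$$

Let $T$ be large, and put $\beta_l=b_l/(2\sqrt2)$ and $t_{lj}=c_{lj}/(8\beta_l)$. Define
$$\gamma_l=T^2\beta_le^{i\pi/4},\qquad g_j=\frac{e^{i\pi/4}}{T}\Big(1+\frac{ia_j}{4\beta_jT}\Big),\qquad g_{lj}=t_{lj}e^{-i\pi/4}.$$
The network is
$$\begin{aligned}
V_l'&=\tfrac12r_lV_l+\gamma_lN_{\omega_l},&\quad Y_j'&=\Lambda(-Y_j+g_jN_{2\omega_j}),\\
Z_{lj}'&=\Lambda(-Z_{lj}+g_{lj}N_{2\omega_j+\omega_l}),&\quad V_0'&=\Lambda(-V_0+T^{-2}u+T^{-3}N_0),
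\end{aligned}$$
with output $\alpha_0+\frac\alpha2T^3(V_0-T^{-2}u)$.

Freeze $u$ and the $V_l$, with $I_l=|V_l|^2$ in a compact neighborhood of the confining set of (7). At $1/T=0$ the fast equations are linear and triangular, with all eigenvalues $-\Lambda$. By the implicit function theorem, for large $T$ they have a unique equilibrium near zero, and it is linearly stable. At this equilibrium,
$$Y,Z=O(T^{-1}),\qquad V_0=T^{-2}u+O(T^{-3}).$$
Rotating the phases of the $V_l$, with the induced rotations of $Y$ and $Z$, is a symmetry. By uniqueness, $V_0$ therefore depends only on $(I,u)$.

Put $\tilde g_{lj}=g_{lj}/(1-2g_{lj}V_0)=g_{lj}+O(T^{-2})$. The equilibrium equations give $Z_{lj}=2\tilde g_{lj}Y_jV_l$ and $Y_j=g_jV_j^2/D_j$, where
$$D_j=1-2g_jV_0-4g_j\sum_l\tilde g_{lj}I_l=1-\frac4T\sum_lt_{lj}I_l+O(T^{-2}).$$
The reduced equation is thus
$$\frac{V_l'}{V_l}=\frac{r_l}2+2\gamma_lV_0+\frac{2\gamma_lg_l}{D_l}I_l+4\gamma_l\sum_j\tilde g_{lj}|Y_j|^2 .\tag{8}$$

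Here $\gamma_lg_l=iT\beta_l-a_l/4$, and the term of order $1/T$ in $D_l$ is real. So the large term $iT\beta_l$, and the leading reaction from the units on which $l$ acts, are both purely imaginary. Up to errors $O(1/T)$, the real parts of the last three terms in (8) are
$$\tfrac12b_lu,\qquad-\tfrac12a_lI_l,\qquad\tfrac12\sum_jc_{lj}I_j^2 .$$
Since $I_l'=2I_l\,\mathrm{Re}(V_l'/V_l)$, the intensities obey a closed system that differs from (7) by $O(1/T)$. Its output is $\alpha_0+\alpha N_0/2=\alpha_0+\alpha\sum_lI_l+O(T^{-2})$.

Fix $T$ by Lemma 6, and take initial values $V_l=\sqrt{I_l}$. Small noise in (8) produces small noise in the intensities, so (8) emulates (7). Now fix $\Lambda$ by Lemma 7.

For type II, take $\beta_l=1$ and replace $\frac12r_l$ by $\frac12(r_l+b_lu)$. Delete $T^{-2}u$ from the equation for $V_0$ and from the output. The same computation applies, with the terms containing $V_0$ absent from all the sums $N$. ∎

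***Step 4: Creating resonators by pole placement.*** Steps 1–3 give $|\Omega|\le C_0d$ for an absolute constant $C_0$. Put $C=8C_0+5$, so that $n\ge Cd$ implies $n-1\ge4(2|\Omega|+1)$. Data indexed by $-\omega$ are always the conjugates of those indexed by $\omega$.

**Lemma 11.** *Let $\Omega^*$ be a finite symmetric set of reals, and let $N\ge4|\Omega^*|$. Let nonzero numbers $k_\omega$, $\omega\in\Omega^*$, be given, with $k_0>0$ if $0\in\Omega^*$. There are real monic polynomials $\chi_\rho$ of degree $N$, with simple roots $i\omega$ and all other roots in the open left half-plane, such that $\rho^3/\chi_\rho'(i\omega)\to k_\omega$ as $\rho\downarrow0$.*

*Proof.* Put $N'=N-4|\Omega^*|$ and
$$\chi_\rho(s)=(s+1)^{N'}\prod_{\omega\in\Omega^*}(s-i\omega)(s-i\omega+\rho b_\omega)^3 .$$
Then $\rho^{-3}\chi_\rho'(i\omega)\to b_\omega^3E_\omega$, where $E_\omega=(1+i\omega)^{N'}\prod_{\omega'\ne\omega}(\omega-\omega')^4$. Let $b_\omega$ be a cube root of $1/(E_\omega k_\omega)$ with positive real part. These roots can be chosen conjugate-symmetric, with $b_0>0$. ∎

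**Lemma 12.** *Let the real matrix $\mathbf A$ have simple eigenvalues $i\omega$, $\omega\in\pm\Omega\cup\{0\}$, and all other eigenvalues in the open left half-plane. Let $\mathbf e_\omega$ and $\mathbf e_\omega^*$ be right and left eigenvectors with $\mathbf e^*_\omega\mathbf e_\omega=1$, and let $Q$ be polynomial. Suppose the system*
$$V_\omega'=\lim_{S\to\infty}\frac1S\int_0^Se^{-i\omega s}\,\mathbf e_\omega^*\,Q\Big(\sum_{\omega'}V_{\omega'}e^{i\omega's}\mathbf e_{\omega'},u\Big)ds\tag{9}$$
*is confined and has output $h(V_0,u)$. Then, as $\epsilon\to0$, it is emulated by $\mathbf Y'=\epsilon^{-1}\mathbf A\mathbf Y+Q(\mathbf Y,u)+o(1)$ with output $h(\mathbf e_0^*\mathbf Y,u)$. Here $o(1)$ is any term that tends to zero uniformly on compact sets.*

*Proof.* First omit the term $o(1)$. Put $V_\omega=e^{-i\omega t/\epsilon}\mathbf e^*_\omega\mathbf Y$, and let $\mathbf X$ be the stable component of $\mathbf Y$. Let $\nu_1,\dots,\nu_r$ be a basis of the additive group generated by $\Omega$. Adjoin the variables $\zeta_k=e^{i\nu_kt/\epsilon}$, which solve $\zeta_k'=\epsilon^{-1}(i\nu_k+1-|\zeta_k|^2)\zeta_k$.

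Each $e^{i\omega t/\epsilon}$ is a monomial in the $\zeta_k$ and $\bar\zeta_k$. So runs of $\mathbf Y$ become runs of a system (5) with $\Lambda=1/\epsilon$, slow variables $V$ and fast variables $(\mathbf X,\zeta)$. The noise changes by a factor independent of $\epsilon$. The attracting set is $\{0\}\times\mathbb T^r$. On it every nonconstant character averages to zero, so the averaged system is (9). Apply Lemma 7.

Its noise level and compact set do not depend on $\epsilon$. The term $o(1)$ can therefore be absorbed into the noise, as in Lemma 6. ∎

We use the companion matrix $\mathbf A_\chi$, with ones above the diagonal and the negated coefficients of $\chi$ in the last row. At a simple root $s_0$ it has the right eigenvector $(1,s_0,s_0^2,\dots)$. The dual left eigenvector is the coefficient vector of $\chi(s)/[(s-s_0)\chi'(s_0)]$. Its last entry and, for $s_0\ne0$, its first entry are
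$$\frac1{\chi'(s_0)}\qquad\text{and}\qquad-\frac{\chi(0)}{s_0\chi'(s_0)} .\tag{10}$$
We write $\mathbf b_j$ for the $j$th standard basis vector.

**Proof of Theorem 2.** Take a type I network that emulates the target. Apply Lemma 11 with $\Omega^*=\pm\Omega\cup\{0\}$, $N=n$ and $k_\omega=\gamma_\omega$. By Lemma 6 we may fix $\rho$ and assume that $\gamma_\omega=\rho^3/\chi'(i\omega)$ exactly.

The vectors $\mathbf e_\omega=(1,i\omega,\dots,(i\omega)^{n-1})$ are independent. So there is a real vector $\mathbf q$ with $\mathbf q\cdot\mathbf e_\omega=r_\omega\chi'(i\omega)$ for all $\omega\in\Omega^*$. Consider
$$\mathbf Y'=\epsilon^{-1}\mathbf A_\chi\mathbf Y+\mathbf b_n\big[\mathbf q\cdot\mathbf Y+\rho^3(Y_1^2+\kappa u)\big].$$
By (10), its averaged system (9) is the given network. Fix $\epsilon$ by Lemma 12. In the coordinates $y_j=\rho^3\epsilon^{2-n-j}Y_j$ we have $y_j'=y_{j+1}$ for $j<n$, and $y=y_1$ satisfies an equation of the form (4). ∎

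**Proof of Theorem 1.** By (LI), the functions $z_j=\ell J^{j-1}(\mathbf x-\mathbf x^*)$, $1\le j\le n$, are coordinates [23]. Use $z_{n+1}=v-v^*+\ell J^n(\mathbf x-\mathbf x^*)$ as the control. The circuit becomes
$$\tau z_j'=z_{j+1}+R_j(z_1,\dots,z_{n+1}),\qquad1\le j\le n,$$
where each $R_j$ is a quadratic form plus $o(|z|^2)$.

*Part (a).* The linear part annihilates the $z_1$ direction, which is therefore spanned by $\hat e$. So (S) says that the coefficient $c$ of $z_1^2$ in $R_n$ is nonzero. Take Equation 4 from Theorem 2, and use the standard nilpotent rescaling [19]:
$$z_j=\frac{\tau^{n+j-1}}c\,y_j\quad(j\le n),\qquad z_{n+1}=\frac{\tau^{2n}}c\Big(\sum_{j=1}^na_{j-1}y_j+\kappa u\Big).$$
The second formula defines an affine feedback. Uniformly on compact sets, as $\tau\to0$,
$$y_j'=y_{j+1}+O(\tau^{n-j})\quad(j<n),\qquad y_n'=\sum_ja_{j-1}y_j+y_1^2+\kappa u+o(1).$$
Lemma 6 proves (a).

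*Part (b).* Now $\tau=1$. Put $m=n$ in the first case of (R). In the second case put $m=n-1$; here the $R_j$ do not depend on $z_{n+1}$, and the $z_n$ direction is $g$. In both cases $z_{m+1}$ is the last variable on which the $R_j$ depend. Let $c_j$ be the coefficient of $z_{m+1}^2$ in $R_j$. Condition (R) says that $c_1\ne0$.

Take a type II network that emulates the target. By Lemma 6 we may change $r_0$ slightly so that $\tilde c=c_2-r_0c_1\ne0$. Apply Lemma 11 with $\Omega^*=\pm\Omega$, $N=n-1$ and $k_\omega=-\gamma_\omega(i\omega)^{2-m}$. As before, we may fix $\rho$ and assume that
$$\gamma_\omega=-\rho^3(i\omega)^{m-2}/\chi'(i\omega).$$
Here $\chi(0)\neq0$. Put $k=\rho^3/(\tilde c\chi(0))$ and $a=k\epsilon^{2m-2}$, and define
$$z_1=aY_0,\qquad z_{j+1}-r_0z_j=a\epsilon^{1-j}Y_j\quad(1\le j\le n).$$
Then $Y_0$ and $\mathbf Y=(Y_1,\dots,Y_N)$ are state coordinates, and $Y_n$ is the control.

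On compact sets, $z_{m+1}=a\epsilon^{1-m}(Y_m+O(\epsilon))\to0$, while $z_j=O(a\epsilon^{2-m})$ for $j\le m$. Hence $R_j=ak(c_jY_m^2+o(1))$, and
$$\begin{aligned}
Y_0'&=r_0Y_0+Y_1+kc_1Y_m^2+o(1),\\
Y_1'&=\epsilon^{-1}Y_2+k\tilde c\,Y_m^2+o(1),\\
Y_j'&=\epsilon^{-1}Y_{j+1}+o(1),\qquad 2\le j\le N.
\end{aligned}$$

Choose the feedback
$$Y_n=(\mathbf A_\chi\mathbf Y)_N+\epsilon(\mathbf q+u\tilde{\mathbf q})\cdot\mathbf Y .$$
In the original variables it has the form $\alpha(\mathbf x)+\beta(\mathbf x)u$ with $\alpha,\beta$ affine. The closed loop has the form required in Lemma 12, with $\mathbf A=\mathrm{diag}(0,\mathbf A_\chi)$. If $m=n$, the term of order $\epsilon$ in $Y_m$ contributes only to the $o(1)$ in the quadratic terms.

For $\omega\ne0$, normalize $\mathbf e_\omega=(i\omega)^{1-m}(1,i\omega,\dots,(i\omega)^{N-1})$. The leading part of $Y_m$ then equals 1 on each $\mathbf e_\omega$. By (10),
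$$k\tilde c\,\mathbf e_\omega^*\mathbf b_1=\gamma_\omega,\qquad \mathbf e^*_\omega\mathbf b_N\ne0 .$$
Choose real vectors $\mathbf q,\tilde{\mathbf q}$ with
$$(\mathbf e^*_\omega\mathbf b_N)(\mathbf q\cdot\mathbf e_\omega)=r_\omega,\qquad(\mathbf e^*_\omega\mathbf b_N)(\tilde{\mathbf q}\cdot\mathbf e_\omega)=s_\omega .$$
In the equation for $Y_0$, the term $Y_1$ averages to zero and $Y_m^2$ averages to $N_0$. With $V_0=\gamma_0Y_0/(kc_1)$, the averaged system is therefore exactly the given type II network. Lemma 12 proves (b). ∎

### Details to the proof of Theorem 3

Take the target $\xi_j'=-2\xi_j+\xi_{j+1}$ for $j<d$ and $\xi_d'=-2\xi_d+u$, with initial state 0. It is confined, controllable, and observable from $\xi_1$. By controllability there are smooth inputs $u_a$, supported in $(0,1)$ and linear in $a\in\mathbb R^d$, that steer 0 to $\xi(1)=a$. They belong to $\mathcal U$ when $a$ lies on a small sphere about the origin.

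Suppose a system of dimension $n<d$ $\eta$-emulates this target. Its noise-free state at time 1 is a continuous function of $a$. By the Borsuk–Ulam theorem, this state is the same for some pair $a,-a$. The two outputs then agree for all $t\ge1$.

By observability and compactness, the exact outputs of the target for $a$ and $-a$ differ somewhere in $[1,2]$ by at least a constant $c>0$ independent of $a$. On $[0,2]$, every $\eta$-run is within $O(\eta)$ of the exact solution. For small $\eta$ this is a contradiction. ∎

### Application to neural network equations

**Proof of Theorem 4.** Set $v^*=1$ and $A=(a_{ij})$. Since $\sigma$ is bounded, Brouwer's theorem gives a steady state for every $(A,b)$. Let $s_i$ be the argument of $\sigma$ in the $i$th equation.

For Equation 2, parametrize the steady states by $(A,s)$:
$$x_i=\sigma(s_i)/\lambda_i,\qquad b_i=s_i-\vartheta_i-(A\mathbf x)_i .$$
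For Equation 3, parametrize them by $(A,\mathbf x)$, with $b_i=\lambda_ix_i-\sigma(s_i)$. In each case the map to $(A,b)$ is a smooth map of $\mathbb R^{n^2+n}$ onto itself, and it sends null sets to null sets.

Take for $\hat e$ the vector of signed maximal minors of $(J\ \ g)$, and clear the denominator of $\ell$. Each of (LI), (S), (R) then requires that an analytic function of the parameters be nonzero. It suffices to find one point where all three hold.

Let $A=\mathrm{diag}(a_i)$ with $a_i\neq0$, so that the $s_i$ can be chosen freely in both cases. Then $J$ is diagonal, with $J_i=-\lambda_i+a_i\sigma'(s_i)$. We have $g_i=b_i\sigma'(s_i)$ for Equation 2 and $g_i=b_i$ for Equation 3. If the $J_i$ are distinct and nonzero and all $g_i\ne0$, then (LI) holds, and
$$\ell_i=\frac1{g_i\prod_{k\ne i}(J_i-J_k)},\qquad\hat e\propto(-g_1/J_1,\dots,-g_n/J_n,1).$$
The expressions in (S) and (R) take the form
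$$\sum_i\frac{m_i\,b_i\,\sigma''(s_i)}{\prod_{k\ne i}(J_i-J_k)},\tag{11}$$
with the following factors $m_i$.

| | (S) | (R) |
|---|---|---|
| Equation 2 | $\lambda_i^2J_i^{n-3}/\sigma'(s_i)$ | $1/\sigma'(s_i)$ |
| Equation 3 | $a_i^2J_i^{n-3}$ | $a_i^2$ |

The function $\sigma'$ is nonnegative, integrable and not identically zero, so it has a positive local maximum. Place $s_2,\dots,s_n$ there, and choose $s_1$ with $\sigma'(s_1)\sigma''(s_1)\ne0$. Choose the $a_i$ so that the $J_i$ are distinct and nonzero.

Each $b_i$ is an unbounded analytic function of $s_i$, so its zeros are isolated. Move $s_1$ slightly to make $b_1\ne0$. Each sum (11) now has exactly one nonzero term. A sufficiently small change of $s_2,\dots,s_n$ makes all $b_i$ nonzero and keeps the sums nonzero. ∎

### Details to the proof of Corollary 5

We use a two-register target. Let $T_\pm$ be the transition maps of the FSM. Let $r$ and $t_\pm$ be Lipschitz functions that equal $j$ and $T_\pm(j)$, respectively, on $[j-\frac14,j+\frac14]$ for each state $j$. Put $\phi_0=\max(0,1-2|u|)$ and $\phi_\pm=\max(0,\pm2u-1)$. Consider
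$$\xi_1'=\Gamma\phi_0\,(r(\xi_2)-\xi_1),\qquad
\xi_2'=\Gamma\phi_0\,(r(\xi_2)-\xi_2)+\Gamma\sum_\pm\phi_\pm\,(t_\pm(\xi_1)-\xi_2).$$
Both coordinates start at the initial state of the FSM, and $\mathcal U$ is the class of pulse inputs. Let $\eta=1/32$, and choose $\Gamma$ with $le^{-\Gamma/4}\le\eta$.

Suppose that along an $\eta$-run both coordinates are within $1/8$ of $j$ at time $k$. If $s_k=0$, both are within $e^{-\Gamma}/8+\eta\le1/8$ of $j$ at time $k+1$. If $s_k=\pm1$, there are three phases.

1. Up to time $k+\frac18$, both coordinates are attracted to $j$ and stay within $\frac14$ of it.
2. Up to time $k+\frac58$, $\xi_1$ moves only through noise and stays within $\frac14$ of $j$. Meanwhile $\xi_2$ is attracted to $T_\pm(j)$, with $\int\phi_\pm\,dt\ge\frac14$.
3. Up to time $k+1$, $\xi_2$ stays within $\frac14$ of $T_\pm(j)$, and $\xi_1$ is attracted to $T_\pm(j)$, with $\int\phi_0\,dt\ge\frac14$.

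Both coordinates end within $le^{-\Gamma/4}+\eta\le1/8$ of $T_\pm(j)$. By induction the target is confined and follows the FSM. Theorem 1 with $d=2$ gives a readout error of at most $1/8+\eta<1/4$ at integer times. ∎

## References

1. Maass W, Joshi P, Sontag ED (2007) Computational aspects of feedback in neural circuits. PLoS Comput Biol 3: e165.
2. Jaeger H, Haas H (2004) Harnessing nonlinearity: Predicting chaotic systems and saving energy in wireless communication. Science 304: 78–80.
3. Sussillo D, Abbott LF (2009) Generating coherent patterns of activity from chaotic neural networks. Neuron 63: 544–557.
4. Rivkind A, Barak O (2017) Local dynamics in trained recurrent neural networks. Phys Rev Lett 118: 258101.
5. Mastrogiuseppe F, Ostojic S (2019) A geometrical analysis of global stability in trained feedback networks. Neural Comput 31: 1139–1182.
6. Funahashi K, Nakamura Y (1993) Approximation of dynamical systems by continuous time recurrent neural networks. Neural Networks 6: 801–806.
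7. Beiran M, Dubreuil A, Valente A, Mastrogiuseppe F, Ostojic S (2021) Shaping dynamics with multiple populations in low-rank recurrent networks. Neural Comput 33: 1572–1615.
8. Hanson J, Raginsky M (2020) Universal simulation of stable dynamical systems by recurrent neural nets. Proc Mach Learn Res 120.
9. Álvarez-López A, Ortega JP, Rossmannek F (2026) Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242.
10. Boshernitzan M (1986) Universal formulae and universal differential equations. Ann Math 124: 273–291.
11. Bournez O, Pouly A (2020) A universal ordinary differential equation. Log Methods Comput Sci 16(1). arXiv:1702.08328.
12. Yarotsky D (2021) Elementary superexpressive activations. Proc Mach Learn Res 139.
13. Abadie V, Hutter C, Bölcskei H (2026) Recurrent neural networks approximate continuous functions. arXiv:2606.20325.
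14. Hoppensteadt FC, Izhikevich EM (1999) Oscillatory neurocomputers with dynamic connectivity. Phys Rev Lett 82: 2983–2986.
15. Tao T (2016) Finite time blowup for an averaged three-dimensional Navier–Stokes equation. J Amer Math Soc 29: 601–674.
16. Metelmann A, Clerk AA (2015) Nonreciprocal photon transmission and amplification via reservoir engineering. Phys Rev X 5: 021025.
17. Herrero R, Farjas J, Pi F, Orriols G (2021) Designable dynamical systems for the generalized Landau scenario and the nonlinear complexification of periodic orbits. arXiv:2102.12993.
18. Kozlov V, Vakulenko S (2013) On chaos in Lotka–Volterra systems: An analytical approach. Nonlinearity 26: 2299–2314.
19. Barrientos PG, Ibáñez S, Rodríguez JA (2011) Heteroclinic cycles arising in generic unfoldings of nilpotent singularities. J Dyn Differ Equ 23: 999–1028.
20. Ibáñez S, Rodríguez JA (2005) Shil'nikov configurations in any generic unfolding of the nilpotent singularity of codimension three on $\mathbb R^3$. J Differ Equ 208: 147–175.
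21. Sanders JA, Verhulst F, Murdock J (2007) Averaging methods in nonlinear dynamical systems. 2nd edition. New York: Springer.
22. Hörmander L (1990) The analysis of linear partial differential operators I. 2nd edition. Berlin: Springer. Theorem 7.7.5.
23. Sontag ED (1998) Mathematical control theory. 2nd edition. New York: Springer.
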